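\documentclass[11pt,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\tx}{\tilde{\mathbf{x}}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bI}{\mathbf{I}}
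\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\hT}{\widehat{T}}
\newcommand{\hN}{\widehat{N}}
\newcommand{\hD}{\widehat{D}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of Sharp Generalization for Early-Stopped
Over-Parameterized Neural Networks in Nonparametric Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit nonparametric regression with a wide two-layer ReLU network and
early-stopped gradient descent (GD). Yang and Li proved that, for bounded
covariates, the network attains the risk $\cO(\eps_n^2)$ at a stopping time
of order $\eps_n^{-2}$, where $\eps_n$ is the critical population rate of
its Neural Tangent Kernel (NTK). We give a short, self-contained proof of
their full theorem, including its exponential probability bound. An exact
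formula for one GD step and a variance computation control the network. One
elementary tail bound for the sample covariance then gives both the stopping
time and the passage to the population risk. The proof uses no uniform
convergence of the NTK, no Rademacher complexity, no matrix concentration
theorem, and no existing risk bound for kernel regression. It also lowers
the sufficient width from $d^{5/2}\eps_n^{-25}$ to $\eps_n^{-10}$, where $d$
is the input dimension.
\end{abstract}

\section{Introduction}
A basic goal of deep learning theory is to explain why networks trained by
gradient descent (GD) predict well on new data. For very wide networks, the
weights stay near their initialization and GD drives the training loss to
zero~\cite{Du19,OS20}. In this regime the network behaves like a kernel
method for the Neural Tangent Kernel (NTK)~\cite{Jacot18}.

With noisy responses, training must also be regularized. Optimal or nearly
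optimal regression rates have been obtained with an $\ell^2$
penalty~\cite{Hu21,Suh22} and with early stopping~\cite{Li24}, under
conditions on the covariate distribution. Yang and Li~\cite{YL24} removed
those conditions for bounded covariates. They showed that a finite two-layer
network with a constant learning rate matches the rate of early-stopped
kernel regression~\cite{RWY14}. Their proof is long and draws on much of
empirical process theory.

It is natural to ask how much of that theory the result needs. We show that
Markov's inequality, applied to second and exponential moments, and basic
Hilbert space theory are enough. No result of~\cite{YL24} or~\cite{RWY14} is
used in our proof.

Section~\ref{sec:setup} describes the model, and Section~\ref{sec:summary}
compares our argument with earlier ones. The algorithm and the theorem are
stated in Sections~\ref{sec:training} and~\ref{sec:main}.
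Section~\ref{sec:proofs} contains the proof, apart from two short tail
bounds proved in Appendix~\ref{sec:tools}.

\vspace{0.1in}\noindent\textbf{Notations.}
Let $[n]=\{1,\dots,n\}$, and let $\|\bv\|_n=\|\bv\|_2/\sqrt n$ for
$\bv\in\RR^n$. For a measure $\nu$, $\|\cdot\|_\nu$ is the $L^2(\nu)$ norm.
For operators, $\|\cdot\|$ is the operator norm, $\|\cdot\|_{\HS}$ is the
Hilbert--Schmidt norm, $A+\lambda$ means $A+\lambda I$, and
$(g\otimes h)f=\langle h,f\rangle g$. Unless stated otherwise, a
\emph{constant} depends only on the parameters
$u_0,\mu_0,\sigma_0,\kappa,c_m$ introduced below. The symbols $\lesssim$,
$\gtrsim$ and $\asymp$ hide such constants.

\section{Problem Setup}\label{sec:setup}
The model is that of~\cite{YL24}.

\subsection{Two-Layer Neural Network}
The covariates $\bS=(\bx_1,\dots,\bx_n)$ are i.i.d.\ from an arbitrary
distribution $P$ on a bounded set $\cX\subseteq\RR^d$, and $P_n$ is their
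empirical distribution. Put $\tx=(\bx^\top,1)^\top$, and fix $u_0\ge1$ with
$\|\tx\|_2\le u_0$ on $\cX$. For a function $g$, write
$g(\bS)=(g(\bx_i))_{i\in[n]}$. The responses are $\by=f^*(\bS)+\bxi$. The
noise variables $\xi_i$ are i.i.d., independent of $\bS$, and satisfy
$\E e^{s\xi_i}\le e^{s^2\sigma_0^2/2}$ for all $s\in\RR$, where
$\sigma_0>0$. The network of width $m$ is
\[
f(\bW,\bx)=\frac1{\sqrt m}\sum_{r=1}^m a_r\,\sigma(\bw_r^\top\tx),
\qquad \sigma(z)=\max\{z,0\},
\]
with trainable weights $\bW=(\bw_r)_{r\in[m]}$ and fixed signs
$a_r\in\{-1,1\}$.

\subsection{Kernel and Kernel Regression}
The NTK of this network is $K(\bx,\bx')=\tx^\top\tx'\,p(\bx,\bx')$, where
\[
p(\bx,\bx')=\frac{\pi-\angle(\tx,\tx')}{2\pi}
=\Pr_{\bg\sim\cN(0,\bI_{d+1})}
\big[\bg^\top\tx\ge0,\ \bg^\top\tx'\ge0\big].
\]
The kernel is continuous and positive semidefinite, with
$K(\bx,\bx)\le u_0^2/2$. Let $\cH$ be its reproducing kernel Hilbert space
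(RKHS), which is separable, and let $K_\bx=K(\cdot,\bx)$. We assume
$\|f^*\|_\cH\le\mu_0$. The risk of an estimator $f$ is
$\E_P[(f-f^*)^2]=\|f-f^*\|_P^2$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the integral
operator $T_K$ of $K$ on $L^2(P)$. Let
$\widehat\lambda_1,\dots,\widehat\lambda_n$ be those of
$\bK_n=(K(\bx_i,\bx_j)/n)_{i,j\in[n]}$. Each sequence sums to at most
$u_0^2/2$. The benchmark is early-stopped kernel GD, whose risk is
$\cO(\eps_n^2)$~\cite{RWY14}, with $\eps_n$ defined in
Section~\ref{sec:complexity}.

\section{Summary of Main Results}\label{sec:summary}
Theorem~\ref{thm:main} gives both conclusions of~\cite[Theorem V.1]{YL24},
the risk bound and the order of the stopping time, under a weaker condition
on the width. Our main contribution is its proof.
Table~\ref{tab:comparison} shows what replaces each part of the original
argument.

\begin{table}[ht]
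\centering
\caption{The proof in \cite{YL24} and the proof in this paper.}
\label{tab:comparison}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|p{0.41\linewidth}|p{0.31\linewidth}|}
\hline
 & \textbf{Yang and Li} & \textbf{This paper}\\ \hline
Initialization
 & Two uniform convergence theorems, proved with nets and Rademacher bounds
 & Variance of a Bernoulli average\\ \hline
GD dynamics
 & One error expansion on $\bS$ and another on $\cX$
 & One identity, (\ref{eq:exact})\\ \hline
Risk
 & RKHS norm bound, empirical loss bound, local Rademacher complexity
 & One norm comparison and the filter bound (\ref{eq:filter})\\ \hline
Stopping time
 & Two-sided bounds on empirical and population local Rademacher complexities
 & The resolvent identity\\ \hline
Quoted inequalities
 & Talagrand, contraction, Hanson--Wright, Kahane--Khintchine, and the bounds
   of \cite{BBM05,Men02}
 & None; two tail bounds are proved in Appendix~\ref{sec:tools}\\ \hline
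Width
 & $m\gtrsim d^{5/2}\eps_n^{-25}$ & $m\gtrsim\eps_n^{-10}$\\ \hline
\end{tabular}
\end{table}

\vspace{0.1in}\noindent\textbf{Comparison with other proofs.}
Yang~\cite{Yang25} treats covariates on the sphere. The recent extension to
networks with channel attention~\cite{YL26} still uses uniform approximation
and local Rademacher complexity. A second approach couples the network to
kernel GD and then quotes a risk bound for the latter. Kuzborskij and
Szepesv\'ari~\cite{KS22} do so for shallow ReLU networks, with a width that
depends on the smallest eigenvalue of the NTK matrix. Nguyen and
M\"ucke~\cite{NM23} do so for smooth activations. Zhou et al.~\cite{Zhou26}
do so for deep ReLU networks, through three intermediate predictors and
uniform convergence of the NTK. These three works assume bounded responses
and do not state the theorem considered here. Our proof has no intermediate
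predictor, and it includes the kernel analysis that they quote.

\vspace{0.1in}\noindent\textbf{Network width.}
The smaller width is a by-product, and we do not claim that the exponent
$10$ is optimal. Smaller exponents are known for the different networks
in~\cite{NM23,YL26}.

\vspace{0.1in}\noindent\textbf{Ideas taken from the literature.}
That small weight movements change few activations is the idea
behind~\cite{Du19}. Averaging the Jacobian along a GD step is used
in~\cite{OS20}. Spectral filters and the effective dimension belong to the
operator approach to kernel regression~\cite{CDV07,YRC07}, and the weighted
covariance deviation in (\ref{eq:deviation}) is used, for example,
in~\cite{LGZ17}. Our comparison of effective dimensions follows
\cite[Proposition 1]{RCR15}; see also~\cite[Proposition 2.1]{Mucke18}. The
sources of the two tail bounds are given in Appendix~\ref{sec:tools}.
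Section~\ref{sec:roadmap} describes the three observations that let these
ideas give the full theorem.

\section{Training by Gradient Descent}\label{sec:training}
We use the symmetric initialization of~\cite{Chizat19,YL24}. The width $m$
is even. For $r\in[m/2]$, draw
$\bw_{2r}(0)\sim\cN(0,\kappa^2\bI_{d+1})$, with $\kappa\in(0,1]$, and a
uniform sign $a_{2r}$. All draws are independent of each other and of the
data. Set $\bw_{2r-1}(0)=\bw_{2r}(0)$ and $a_{2r-1}=-a_{2r}$.

Write $f_t=f(\bW(t),\cdot)$ and $\bu(t)=f_t(\bS)-\by$, so that $f_0=0$ and
$\bu(0)=-\by$. GD on the loss $\frac12\|f(\bW,\bS)-\by\|_n^2$ with learning
rate $\eta$ is the iteration
\begin{equation}\label{eq:gd}
\bw_r(t+1)=\bw_r(t)-\frac{\eta a_r}{n\sqrt m}\sum_{i=1}^n
\bu_i(t)\,\ind{\bw_r(t)^\top\tx_i\ge0}\,\tx_i,\qquad t\ge0.
\end{equation}

\section{Main Results}\label{sec:main}
\subsection{Kernel Complexity}\label{sec:complexity}
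The population and empirical kernel complexities~\cite{Men02} are
\[
R_K(\eps)=\Big(\frac1n\sum_{j\ge1}\min\{\lambda_j,\eps^2\}\Big)^{1/2},\qquad
\widehat R_K(\eps)
=\Big(\frac1n\sum_{i=1}^n\min\{\widehat\lambda_i,\eps^2\}\Big)^{1/2}.
\]
The critical population rate $\eps_n$ is the unique positive solution of
$\sigma_0R_K(\eps)=\eps^2$. The stopping time of~\cite{YL24}, adapted
from~\cite{RWY14}, is
\begin{equation}\label{eq:stop}
\hT=\min\Big\{t\in\{1,2,\dots\}:\
\widehat R_K\big(1/\sqrt{\eta t}\big)>(\sigma_0\eta t)^{-1}\Big\}-1 .
\end{equation}

\subsection{Main Results}
\begin{theorem}\label{thm:main}
Fix any $c_m>0$. There are constants $c,C>0$ with the following property.
If $\eta\in(0,2/u_0^2)$ and $m\ge c_m\eps_n^{-10}$, then with probability at
least $1-e^{-n/2}-3e^{-cn\eps_n^2}-2/n$ over $\bS$, $\bxi$ and $\bW(0)$,
\begin{equation}\label{eq:main}
\frac1{8\eps_n^2}\le\eta\hT\le\frac4{\eps_n^2},\qquad\text{and}\qquad
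\E_P\big[(f_t-f^*)^2\big]\le\frac{C}{\eta t}\quad\text{for all }t\in[\hT].
\end{equation}
In particular, on this event, whenever $c_T,c_t\in(0,1]$,
$c_T\hT\le T\le\hT$ and $c_tT\le t\le T$,
\[
\E_P\big[(f_t-f^*)^2\big]\le\frac{8C}{c_Tc_t}\,\eps_n^2 .
\]
\end{theorem}

\begin{remark}
Theorem V.1 of~\cite{YL24} assumes $m\gtrsim d^{5/2}\eps_n^{-25}$,
$n\gtrsim\max\{1/\lambda_1,\sigma_0^2u_0^2/2\}$ and
$\eta=\Theta(1)\in(0,2/u_0^2)$. For each $t$ in the last range, it concludes
that $\hT\asymp\eps_n^{-2}$ and that the risk is $\cO(\eps_n^2)$, with
probability at least $1-e^{-\Theta(n)}-7e^{-\Theta(n\eps_n^2)}-2/n$. Since
$\eps_n^4\le\sigma_0^2u_0^2/(2n)\lesssim1$, its width condition implies
ours. Hence Theorem~\ref{thm:main} contains it.
\end{remark}

\begin{corollary}[Polynomial eigenvalue decay]\label{cor:poly}
Suppose $\lambda_j\asymp j^{-2\alpha}$ with $\alpha>1/2$,
$\eta\in(0,2/u_0^2)$ and $m\gtrsim n^{10\alpha/(2\alpha+1)}$. With
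probability at least $1-e^{-n/2}-3\exp(-cn^{1/(2\alpha+1)})-2/n$, we have
$\eta\hT\asymp n^{2\alpha/(2\alpha+1)}$, and the risk of $f_t$ is
$\cO(n^{-2\alpha/(2\alpha+1)})$ for $c_tc_T\hT\le t\le\hT$. Here constants
may also depend on $\alpha$, $c_T$, $c_t$ and the decay constants.
\end{corollary}

\section{Roadmap of Proofs}\label{sec:proofs}
We fix notation, state two lemmas, deduce the main results, and then prove
the lemmas. The hypotheses of Theorem~\ref{thm:main} hold throughout.

\subsection{Basic Definitions}
Put
\[
\lambda=\eps_n^2,\qquad D=n\lambda/\sigma_0^2,\qquad
T_0=\lfloor4/(\eta\lambda)\rfloor,\qquad \nu=P+P_n .
\]
Squaring the equation that defines $\eps_n$ gives
\begin{equation}\label{eq:D}
D=\sum_{j\ge1}\min\{\lambda_j/\lambda,1\}\le u_0^2/\lambda .
\end{equation}
We may assume that $D\ge D_0$ for a large constant $D_0$. Indeed, once
$c\le1/(\sigma_0^2D_0)$, the probability claimed in Theorem~\ref{thm:main}
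is negative for $D<D_0$. Thus $n\lambda\ge1$, and by (\ref{eq:D}) we may
take $\lambda$ below any fixed positive constant.

Define $\Sigma,\hS:\cH\to\cH$ and $J:\RR^n\to\cH$ by
\[
\Sigma=\E_P[K_\bx\otimes K_\bx],\qquad
\hS=\frac1n\sum_{i=1}^nK_{\bx_i}\otimes K_{\bx_i},\qquad
J\bv=\frac1n\sum_{i=1}^n v_iK_{\bx_i}.
\]
If $\iota:\cH\to L^2(P)$ is the natural map, then $\Sigma=\iota^*\iota$ and
$T_K=\iota\iota^*$. So $\langle h,\Sigma h\rangle_\cH=\|h\|_P^2$, and
$\Sigma$ has the same nonzero eigenvalues as $T_K$. Likewise $\hS$ has the
same nonzero eigenvalues as $\bK_n$. In particular, the spectra of $\eta\hS$
and $\eta\bK_n$ lie in $[0,1]$. We extend $\hS$ to all functions on $\cX$ by
$\hS g=J\,g(\bS)$. We also set
\[
\|h\|_\lambda=\|(\hS+\lambda)^{1/2}h\|_\cH\quad(h\in\cH),\qquad
\bM=\bK_n(\bK_n+\lambda)^{-1},\qquad \hN=\tr\bM .
\]
Finally, the remainder $\rho_t$ measures how a network step differs from a
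step of kernel GD:
\begin{equation}\label{eq:rho}
f_{t+1}=f_t-\eta J\bu(t)+\eta\rho_t .
\end{equation}

\subsection{Detailed Roadmap and Key Results}\label{sec:roadmap}
The first lemma concerns only the covariates. The second contains everything
we need about the network.

\begin{lemma}\label{lem:design}
With probability at least $1-2e^{-n\lambda/20}$ over $\bS$,
\[
\|h\|_P\lesssim\|h\|_\lambda\quad\text{for all }h\in\cH,
\qquad\text{and}\qquad D/4\le\hN\le2D .
\]
\end{lemma}

\begin{lemma}\label{lem:network}
With probability at least $1-e^{-n/2}-2/n$, we have
$\eta\sum_{t=0}^{T_0-1}\|\rho_t\|_\nu\lesssim\sqrt\lambda$.
\end{lemma}

\noindent\textbf{Proof strategy.}
Three observations keep the argument short.

First, the fraction of neurons active at two given inputs stays between two
Bernoulli averages that depend only on $\bW(0)$. These averages need to be
accurate only in mean square. Markov's inequality at level $1/n$ costs
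$\sqrt{n/m}$. By (\ref{eq:D}), this is at most of the order
$1/(\lambda\sqrt m)$ that we already pay for the movement of the weights.

Second, the remainders pass through the same spectral filter as the noise.
One inequality therefore controls both, although $f_t$ need not lie in
$\cH$.

Third, both parts of Lemma~\ref{lem:design} follow from the deviation
$\hS-\Sigma$ weighted on one side by $(\Sigma+\lambda)^{-1/2}$. The summands
of this weighted deviation have bounded variance in every direction. This
gives confidence $1-e^{-cn\lambda}$ with no loss in the rate, whereas a
Bernstein bound using only the total variance would lose a factor
$\sqrt{n\lambda}$.

\subsection{Proofs for the Main Results}
\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Conditionally on any $\bS$ in the event of Lemma~\ref{lem:design},
Lemma~\ref{lem:quadratic} gives
\begin{equation}\label{eq:noise}
\bxi^\top\bM\bxi/n\le4\sigma_0^2\hN/n\le8\lambda
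\end{equation}
with probability at least $1-e^{-D/8}$. We work on the event where
(\ref{eq:noise}) and the conclusions of Lemmas~\ref{lem:design}
and~\ref{lem:network} hold. It has the required probability if
$c\le\min\{1/20,1/(8\sigma_0^2)\}$.

\emph{Stopping time.} The function
$\hD(\tau)=\sum_i\min\{\tau\widehat\lambda_i,1\}$ is nondecreasing. With
$\tau=\eta t$, the inequality in (\ref{eq:stop}) is equivalent to
$\lambda\tau\hD(\tau)>D$. Since
\begin{equation}\label{eq:min}
\frac z{1+z}\le\min\{z,1\}\le\frac{2z}{1+z}\qquad(z\ge0),
\end{equation}
we have $D/4\le\hN\le\hD(1/\lambda)\le2\hN\le4D$. So the inequality in
(\ref{eq:stop}) fails for $\tau\le1/(4\lambda)$ and holds for
$\tau>4/\lambda$. Hence $1/(4\lambda)-\eta<\eta\hT\le4/\lambda$. As $\eta<2$
and we may take $\lambda\le1/16$, this proves the first part of
(\ref{eq:main}). It also shows that $\hT\le T_0$.

\emph{Risk.} Let $G=I-\eta\hS$ and $Q_k=\eta\sum_{j=0}^{k-1}G^j$, so that
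$G^k=I-Q_k\hS$. For $0\le k\le T_0$, the operator
$Q_k(\hS+\lambda)=I-G^k+\lambda Q_k$ has norm at most $1+\lambda\eta k\le5$
on $\cH$. Moreover, $\hS J=J\bK_n$ and
$\langle J\bv,J\bv'\rangle_\cH=\bv^\top\bK_n\bv'/n$. By
Lemma~\ref{lem:design}, every $\bv\in\RR^n$ therefore satisfies
\begin{equation}\label{eq:filter}
\|Q_kJ\bv\|_P^2\lesssim\|Q_kJ\bv\|_\lambda^2
\le25\,\langle J\bv,(\hS+\lambda)^{-1}J\bv\rangle_\cH
=25\,\bv^\top\bM\bv/n .
\end{equation}
Since $\bu(t)=(f_t-f^*)(\bS)-\bxi$, equation (\ref{eq:rho}) reads
$f_{t+1}-f^*=G(f_t-f^*)+\eta J\bxi+\eta\rho_t$. Iterating from $f_0=0$
gives
\[
f_t-f^*=-G^tf^*+Q_tJ\bxi
+\eta\sum_{s=0}^{t-1}\big(\rho_s-Q_{t-1-s}J\rho_s(\bS)\big).
\]
Let $t\in[T_0]$. By Lemma~\ref{lem:design}, the first term satisfies
\[
\|G^tf^*\|_P^2\lesssim\|G^tf^*\|_\lambda^2
\le\mu_0^2\sup_{z\ge0}\,(z+\lambda)e^{-2\eta tz}
\le\mu_0^2\Big(\frac1{\eta t}+\lambda\Big).
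\]
The second term has $L^2(P)$ norm $\lesssim\sqrt\lambda$ by
(\ref{eq:filter}) and (\ref{eq:noise}). The third has $L^2(P)$ norm
$\lesssim\eta\sum_{s<t}\|\rho_s\|_\nu\lesssim\sqrt\lambda$, by
(\ref{eq:filter}), $\bM\preceq\bI_n$ and Lemma~\ref{lem:network}. Since
$\lambda\le4/(\eta t)$, the second part of (\ref{eq:main}) follows. The last
assertion follows from $\eta t\ge c_tc_T\eta\hT\ge c_tc_T/(8\lambda)$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:poly}}]
Since $\lambda\lesssim1$, the sum in (\ref{eq:D}) is of order
$\lambda^{-1/(2\alpha)}$. Thus $n\lambda\asymp\lambda^{-1/(2\alpha)}$, that
is, $\eps_n^2\asymp n^{-2\alpha/(2\alpha+1)}$. Now apply
Theorem~\ref{thm:main}.
\end{proof}

\subsection{Proofs for the Key Results}
\begin{proof}[\textbf{Proof of Lemma~\ref{lem:design}}]
Put $A=(\Sigma+\lambda)^{-1/2}$, $\Delta=\hS-\Sigma$ and
$N=\tr(A\Sigma A)$. By (\ref{eq:D}) and (\ref{eq:min}), $D/2\le N\le D$.
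For $\bx\sim P$, the vector $\psi=AK_\bx$ satisfies
\[
\|\psi\|_\cH^2\le u_0^2/\lambda,\qquad
\E\|\psi\|_\cH^2=N\le n\lambda/\sigma_0^2,\qquad
\E[\psi\otimes\psi]=A\Sigma A\preceq I .
\]
We apply Lemma~\ref{lem:vector} twice, with $b=u_0\max\{u_0,1/\sigma_0\}$.
The Hilbert--Schmidt operator $Y=\psi\otimes K_\bx$ meets its hypotheses,
because $\|Y\|_{\HS}\le u_0\|\psi\|_\cH$ and
\[
\E\langle Y,V\rangle_{\HS}^2=\E\langle V^*\psi,K_\bx\rangle_\cH^2
\le u_0^2\,\E\|V^*\psi\|_\cH^2\le u_0^2\|V\|_{\HS}^2 .
\]
So does the scalar $Y=\|\psi\|_\cH^2/\sqrt n$, because
$Y^2\le u_0^2\|\psi\|_\cH^2/(n\lambda)$ gives $Y^2\le b^2/\lambda$ and
$\E Y^2\le b^2$. Hence, with probability at least $1-2e^{-n\lambda/20}$,
\begin{equation}\label{eq:deviation}
\|A\Delta\|_{\HS}\le2b\sqrt\lambda,\qquad
|\tr(A^2\Delta)|\le2b\sqrt{n\lambda}\lesssim\sqrt N .
\end{equation}

For the first claim, let $a=\|A^{-1}h\|_\cH$, so that $\|h\|_P\le a$. Since
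$\sqrt\lambda\,\|h\|_\cH\le\|h\|_\lambda$,
\[
a^2-\|h\|_\lambda^2=-\langle A^{-1}h,A\Delta h\rangle_\cH
\le2b\,a\,\|h\|_\lambda .
\]
Therefore $a\le(1+2b)\|h\|_\lambda$.

For the second claim, let $F=\hS(\hS+\lambda)^{-1}$, so that
$\|F\|_{\HS}^2\le\tr F=\hN$. The resolvent identity gives
\[
F-A\Sigma A=\lambda(\Sigma+\lambda)^{-1}-\lambda(\hS+\lambda)^{-1}
=A^2\Delta\,(I-F).
\]
Taking traces, and using (\ref{eq:deviation}) and
$\|A\|\le\lambda^{-1/2}$, we get
\[
|\hN-N|\le|\tr(A^2\Delta)|+\|A\|\,\|A\Delta\|_{\HS}\|F\|_{\HS}
\lesssim N^{1/2}+\hN^{1/2}.
\]
Thus $|\hN^{1/2}-N^{1/2}|\lesssim1$. For $D_0$ large this gives
$N/2\le\hN\le2N$, and so $D/4\le\hN\le2D$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:network}}]
Put $B=u_0\mu_0+2\sigma_0$ and $R=12Bu_0/(\lambda\sqrt m)$. We have
$|f^*|\le u_0\mu_0$ on $\cX$. So Lemma~\ref{lem:quadratic}, applied to the
identity matrix, gives $\|\bu(0)\|_n=\|\by\|_n\le B$ with probability at
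least $1-e^{-n/2}$.

\emph{Initialization.} For $z\in\{-R,R\}$, let
\[
q_z(\bx,\bx')=\frac1m\sum_{r=1}^m
\ind{\bw_r(0)^\top\tx\ge z\|\tx\|_2,\ \bw_r(0)^\top\tx'\ge z\|\tx'\|_2}.
\]
For fixed $\bx,\bx'$, this is an average of $m/2$ i.i.d.\ Bernoulli
variables, so its variance is at most $1/(2m)$. Its mean $\bar q_z$
satisfies $|\bar q_z-p|\le R/\kappa$, because the density of
$\cN(0,\kappa^2)$ is at most $1/(2\kappa)$. Condition on $\bS$. The measure
$\nu\otimes P_n$ has mass $2$, so
$\E\|q_z-\bar q_z\|_{\nu\otimes P_n}^2\le1/m$. By Markov's inequality, with
probability at least $1-2/n$ we have
$\|q_z-\bar q_z\|_{\nu\otimes P_n}^2\le n/m$ for both values of $z$. Then
$\Gamma=|q_R-p|+|q_{-R}-p|$ satisfies
\begin{equation}\label{eq:delta}
\delta:=u_0^2\,\|\Gamma\|_{\nu\otimes P_n}\lesssim R+\sqrt{n/m}
\lesssim\frac1{\lambda\sqrt m}\lesssim\lambda^{3/2}.
\end{equation}
Here we used $\sqrt n\le\sigma_0u_0/\lambda$, from (\ref{eq:D}), and
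$m\ge c_m\lambda^{-5}$. Since $\lambda$ is small,
$(1+\eta\delta)^{T_0}\le e^{4\delta/\lambda}\le3$. The rest of the proof is
deterministic.

\emph{One step.} For $s\in[0,1]$, let
$\bw_r(t+s)=(1-s)\bw_r(t)+s\bw_r(t+1)$, and define
\[
p_t(\bx,\bx')=\frac1m\sum_{r=1}^m\int_0^1
\ind{\bw_r(t+s)^\top\tx\ge0,\ \bw_r(t)^\top\tx'\ge0}\,\mathrm ds .
\]
The ReLU satisfies
$\sigma(z')-\sigma(z)=(z'-z)\int_0^1\ind{(1-s)z+sz'\ge0}\,\mathrm ds$.
Applying this to each neuron and using (\ref{eq:gd}), we obtain
\begin{equation}\label{eq:exact}
f_{t+1}(\bx)-f_t(\bx)
=-\frac\eta n\sum_{i=1}^n\tx^\top\tx_i\;p_t(\bx,\bx_i)\,\bu_i(t).
\end{equation}
Thus $\rho_t(\bx)=\frac1n\sum_i\tx^\top\tx_i\,(p-p_t)(\bx,\bx_i)\,\bu_i(t)$.

Suppose that, for every $r$, both $\bw_r(t)$ and $\bw_r(t+1)$ lie within
distance $R$ of $\bw_r(0)$. Then so does the segment joining them. Comparing
indicators gives $q_R\le p_t\le q_{-R}$, and hence $|p-p_t|\le\Gamma$. The
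Cauchy--Schwarz inequality now yields
\begin{equation}\label{eq:step}
\|\rho_t\|_\nu\le\delta\,\|\bu(t)\|_n .
\end{equation}

\emph{Induction.} Let $t<T_0$, and assume that
$\|\bu(j)\|_n\le(1+\eta\delta)^jB\le3B$ for all $j\le t$. This holds for
$t=0$. By (\ref{eq:gd}), each of the first $t+1$ steps moves each neuron by
at most $3B\eta u_0/\sqrt m$. These movements add up to at most $R$, so
(\ref{eq:step}) holds at time $t$. Evaluating (\ref{eq:rho}) on $\bS$ gives
\[
\|\bu(t+1)\|_n=\|(\bI_n-\eta\bK_n)\bu(t)+\eta\rho_t(\bS)\|_n
\le(1+\eta\delta)\|\bu(t)\|_n ,
\]
which closes the induction. Therefore $\|\rho_t\|_\nu\le3B\delta$ for all
$t<T_0$. By (\ref{eq:delta}),
$\eta\sum_{t<T_0}\|\rho_t\|_\nu\le12B\delta/\lambda\lesssim\sqrt\lambda$.
\end{proof}

\section{Conclusion}
We have given an elementary proof of the theorem of Yang and Li on
early-stopped two-layer ReLU networks. It rests on a comparison of two
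covariance operators at the single scale $\eps_n^2$ and on a mean-square
bound for the remainder of a GD step. The proof needs only
$m\gtrsim\eps_n^{-10}$ neurons, and it bounds the risk of all iterates up to
the stopping time on one event.

\appendices
\section{Mathematical Tools}\label{sec:tools}
Both bounds below are known, and we prove them to keep the paper
self-contained. Up to constants, the first is a special case of Talagrand's
inequality~\cite{Bousquet02}. In a Hilbert space it follows directly from a
stopped exponential moment argument in the style of~\cite{Freedman75}. The
second, with its proof by Gaussian averaging, is a special case
of~\cite{HKZ12}.

\begin{lemma}\label{lem:vector}
Let $Y,Y_1,\dots,Y_n$ be i.i.d.\ in a separable real Hilbert space. Let
$b,\lambda>0$ with $n\lambda\ge1$, and suppose that
\[
\|Y\|^2\le b^2/\lambda,\qquad \E\|Y\|^2\le b^2n\lambda,\qquad
\E\langle Y,v\rangle^2\le b^2\|v\|^2\quad\text{for all }v .
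\]
Then $\|\frac1n\sum_iY_i-\E Y\|\le2b\sqrt\lambda$ with probability at least
$1-e^{-n\lambda/20}$.
\end{lemma}
\begin{proof}
Put $k=n\lambda$ and $Z_i=(Y_i-\E Y)/(b\sqrt n)$. Then $\|Z_i\|^2\le4/k$,
$\E\|Z_i\|^2\le k/n$ and $\E\langle Z_i,v\rangle^2\le\|v\|^2/n$. For fixed
$v$ with $\|v\|^2\le4k$, the increment
$X=\|v+Z_i\|^2-\|v\|^2=2\langle v,Z_i\rangle+\|Z_i\|^2$ satisfies
\[
X\le12,\qquad \E X\le\frac kn,\qquad
\E X^2\le8\,\E\langle v,Z_i\rangle^2+2\,\E\|Z_i\|^4
\le\frac{32k+8}n\le\frac{40k}n .
\]
Since $e^z\le1+z+z^2$ for $z\le1$, we get $\E e^{X/40}\le e^{k/(20n)}$.

Define the stopped sums $V_0=0$ and
$V_i=V_{i-1}+Z_i\ind{\|V_{i-1}\|^2\le4k}$. Conditioning one step at a time
gives $\E e^{\|V_n\|^2/40}\le e^{k/20}$. By Markov's inequality,
$\|V_n\|^2\le4k$ with probability at least $1-e^{-k/20}$. In that case the
sum was never stopped, so $V_n=\sum_iZ_i$ and the claim follows.
\end{proof}

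\begin{lemma}\label{lem:quadratic}
For every fixed symmetric matrix $\bM$ with $0\preceq\bM\preceq\bI_n$, we
have $\bxi^\top\bM\bxi\le4\sigma_0^2\tr\bM$ with probability at least
$1-e^{-(\tr\bM)/2}$.
\end{lemma}
\begin{proof}
Let $\bg\sim\cN(0,\bM)$ be independent of $\bxi$, and let $z_i\in[0,1]$ be
the eigenvalues of $\bM$. Integrating the second expression below over
$\bg$ gives the first, and integrating it over $\bxi$ gives the inequality
that follows it:
\[
\E\exp\Big(\frac{\bxi^\top\bM\bxi}{4\sigma_0^2}\Big)
=\E\exp\Big(\frac{\bg^\top\bxi}{\sqrt2\,\sigma_0}\Big)
\le\E e^{\|\bg\|_2^2/4}
=\prod_{i=1}^n(1-z_i/2)^{-1/2}\le e^{(\tr\bM)/2}.
\]
The last step uses $1-z/2\ge e^{-z}$ on $[0,1]$. Markov's inequality
finishes the proof.
\end{proof}

\end{document}
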